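# HOW MUCH INDEPENDENCE DOES ORTHOGONAL MATCHING PURSUIT NEED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Tropp and Gilbert proved that $m$ iterations of Orthogonal Matching Pursuit (OMP) recover a fixed $m$-sparse signal in dimension $d$ from $\mathrm O(m\ln d)$ random measurements. Their matrices have independent columns. This article shows that two natural relaxations of that hypothesis destroy the result. For independent, isotropic, subgaussian *rows*, the worst-case number of measurements is $\Theta(m^2)$ when $2m\le d\le \mathrm e^m$. For Gaussian or Bernoulli columns, it suffices that every $m+1$ columns be independent. Yet for fixed $\varepsilon>0$ and large $m$, there are ensembles in which every $(1-\varepsilon)m$ columns are independent up to a factor $1\pm1/m$ in density, and for which $m$ iterations of OMP fail on a fixed signal with order $m^2/\ln^{15}m$ measurements. Basis Pursuit succeeds at its usual rate for all these ensembles.

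## 1. INTRODUCTION

Let $s\in\mathbb R^d$ have exactly $m$ nonzero entries, where $d\ge2m$. We call such a signal $m$-sparse. Draw an $N\times d$ random matrix $\Phi$ and run $m$ iterations of Orthogonal Matching Pursuit on the data $v=\Phi s$. We call $\Phi$ *standard* if its entries are independent and either all $\mathrm{NORMAL}(0,N^{-1})$ or all uniform on $\{\pm N^{-1/2}\}$.

**Theorem 1** (Tropp–Gilbert [TG07]). *Fix an $m$-sparse signal in any dimension $d>m$, and let $\delta\in(0,0.36)$. If $\Phi$ is standard and $N\ge \mathrm Km\ln(d/\delta)$, then OMP recovers the signal with probability at least $1-\delta$.*

Earlier guarantees for OMP required about $m^2$ measurements. The proof of Theorem 1 applies to all *admissible* ensembles, which are defined by four properties: independent columns (M0), normalization (M1), subgaussian correlations (M2), and a lower bound on singular values (M3). The theory of Basis Pursuit (BP) needs nothing like (M0). This contrast raises two questions.

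1. Is it enough that the measurement vectors, which are the rows, be independent?
2. Is it enough that small groups of columns be independent, or nearly so?

Both answers are negative, and essentially the whole gain from $m^2$ to $m\ln d$ can be lost.

We say that $\Phi$ has *subgaussian rows* if the rows of $\sqrt N\,\Phi$ are independent copies of a vector $x$ with $\mathbb E\,xx^{\mathrm T}=\mathrm I$ and $\mathbb E\exp\langle x,\theta\rangle\le\exp\|\theta\|_2^2$ for every $\theta$.

**Theorem 2** (OMP with Independent Rows). *Fix $\eta\in(0,1]$. There is a constant $\mathrm c_\eta>0$ such that, whenever*
$$\mathrm Km\ln m\le N\le \mathrm c_\eta m^2,$$
*there are an $m$-sparse signal and an ensemble with subgaussian rows for which OMP fails with probability $1-\mathrm o(1)$ as $m\to\infty$, uniformly in $N$ and $d$. The law of $x$ is an equal mixture of two centered Gaussians whose covariances lie within $\eta$ of the identity in operator norm.*

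**Theorem 3** (OMP with Nearly Independent Columns). *Let $m$ exceed an absolute constant, let $\varepsilon\in(0,1/4]$, and let $k$ be a positive integer. Suppose that*
$$\mathrm Km\ln m\le N\le\Big(\frac\varepsilon k\Big)^4\frac{m^2}{\ln^{15}m}.\tag{1.1}$$
*For either standard law, there are an $m$-sparse signal and a random matrix with these properties.*

- (a) *Any $k$ columns have exactly the standard joint law.*
- (b) *Any collection of at most $(1-\varepsilon)m$ columns has a density between $1-m^{-k}$ and $1+m^{-k}$ with respect to the standard joint law.*
- (c) *OMP fails on the signal with probability at least $1-m^{-1/5}$.*

In both theorems the signal is fixed before the matrix is drawn, and its nonzero entries equal $1$ or $1/2$.

To see that the theorems are nearly sharp, call $\Phi$ *$q$-wise dominated* if, for one of the standard laws, every collection of at most $q$ columns has density at most $2$ with respect to that law.

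**Proposition 4.** *Fix an $m$-sparse signal with $m\ge4$, and let $\delta\in(0,1/2]$.*

- (a) *If $\Phi$ is $(m+1)$-wise dominated and $N\ge\mathrm Km\ln(d/\delta)$, then OMP succeeds with probability at least $1-\delta$.*
- (b) *If $\Phi$ has subgaussian rows or is $(3m/4)$-wise dominated, the same holds for $N\ge\mathrm Km(m+\ln(d/\delta))$.*
- (c) *For the ensembles in (b), if $N\ge \mathrm Km\ln(\mathrm ed/m)$, then BP recovers all $m$-sparse signals with probability at least $1-\mathrm e^{-m}$.*

Given a class of ensembles, let $N_*$ be the least number such that, for all $N\ge N_*$, OMP succeeds with probability at least $1/2$ for each $m$-sparse signal and each ensemble in the class. For large $m$, fixed $\varepsilon\in(0,1/4]$, and $2m\le d\le\mathrm e^m$, we obtain the following bounds.

| Class of ensembles | $N_*$ |
|---|---|
| $(m+1)$-wise dominated | $\mathrm O(m\ln d)$ |
| $(1-\varepsilon)m$-wise dominated | between $\varepsilon^4m^2/\ln^{15}m$ and $\mathrm O(m^2)$ |
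| subgaussian rows | $\Theta(m^2)$ |

Upright letters $\mathrm c,\mathrm C,\mathrm K$ denote positive absolute constants whose values can change from line to line. In the lower bounds, $m$ is always sufficiently large.

## 2. THE ALGORITHM AND A TEST SIGNAL

Write $\varphi_j$ for the columns of $\Phi$ and $G=\Phi^{\mathrm T}\Phi$ for the Gram matrix. For an index set $A$, let $\Phi_A$ be the corresponding column submatrix and $P_A$ the orthogonal projector onto its range.

**Algorithm 5** (OMP). *Start with $\Lambda_0=\emptyset$ and $r_0=v$. For $t=1,\dots,m$:*

1. *Let $\lambda_t$ be the smallest index $j$ that maximizes $|\langle\varphi_j,r_{t-1}\rangle|$.*
2. *Put $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$ and $r_t=v-P_{\Lambda_t}v$.*

*Return a least-squares fit to $v$ supported on $\Lambda_m$.*

Recovery requires that every selected index belong to the support.

Both examples use the same kind of signal. Choose an integer $n\le m/4$ and put $p=m-n$. Split $S=\{1,\dots,m\}$ into sets $F$ and $T$ of sizes $n$ and $p$. Let $s$ equal $1$ on $F$, $1/2$ on $T$, and $0$ elsewhere. The column that will mislead the algorithm is $\psi=\varphi_{m+1}$. Define
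$$\sigma=\frac12\sqrt{\frac pN},\qquad \gamma_j=\langle\varphi_j,v\rangle,\qquad z_j=\langle\varphi_j,\psi\rangle,\qquad X_j=\sqrt{\frac Np}\sum_{i\in T}\langle\varphi_j,\varphi_i\rangle\quad(j\in F).$$
The initial correlations on $F$ are then
$$\gamma_F=\mathbf 1+\sigma X+(G_{FF}-\mathrm I)\mathbf 1.\tag{2.1}$$

When $n$ is much smaller than $m$, the last term is minor. We will show that OMP passes through a set close to $\{j\in F:X_j>0\}$. At that moment, the coefficient assigned to $\varphi_j$ is about $h(X_j)$, where
$$h(x)=(1+\sigma x)\,\mathbf 1\{x>0\}.$$
So the residual has correlation about $-\sum_{j\in F}h(X_j)z_j$ with $\psi$. Our ensembles make this sum large by coupling $z_j$ with $X_j$.

## 3. RANDOM MEASUREMENT ENSEMBLES

**3.1. Common Estimates.** We begin with the properties that our ensembles share with standard matrices.

**Lemma 6.** *Let $m\ge4$, and suppose that $\Phi$ has subgaussian rows or is $(3m/4)$-wise dominated. Fix a set $J$ of at most $2m$ indices, an index $j$, and a vector $a$ with at most $m$ nonzero entries and $\|a\|_\infty\le1$. For $1\le t\le N-2m$,*
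$$\mathbb P\Big\{\|G_{JJ}-\mathrm I\|>\mathrm C\sqrt{(|J|+t)/N}\Big\}\le\mathrm C\mathrm e^{-t},\tag{3.1}$$
$$\mathbb P\Big\{|\langle\varphi_j,\Phi a\rangle-a_j|>\mathrm C\sqrt{mt/N}\Big\}\le\mathrm C\mathrm e^{-t}.\tag{3.2}$$

*Proof.* For subgaussian rows, (3.1) is the usual singular value estimate [Ver12, Thm. 5.39]. Inequality (3.2) is Bernstein's inequality [Ver12, Prop. 5.16] for $N$ independent copies of $x_j\langle x,a\rangle-a_j$, whose subexponential norm is at most $\mathrm C\sqrt m$. This case includes standard matrices.

For a dominated matrix, cut $J$ and the support of $a$ into a bounded number of blocks of size at most $m/4$. The standard estimates apply, with probabilities doubled, to each union of two blocks and to each block together with $j$. The triangle inequality finishes the proof. □

*Proof of Proposition 4.* Let $S$ be the support of the signal.

(a) If OMP fails, then it also fails on $\Phi_{S\cup\{j\}}$ for some $j\notin S$. Indeed, take the first incorrect selection, or any $j\notin S$ if there is none. Apply Theorem 1 in dimension $m+1$ with failure probability $\delta/(2d)$, use domination, and sum over $j$.

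(b) By (3.1), with probability at least $1-\delta$ the Gram matrix of each set $S\cup\{j\}$ is within $1/(3\sqrt m)$ of the identity. Then $\|G_{SS}^{-1}G_{Sj}\|_1\le2/3$ for all $j\notin S$. For $r$ in the range of $\Phi_S$,
$$|\langle\varphi_j,r\rangle|=|\langle G_{SS}^{-1}G_{Sj},\Phi_S^{\mathrm T}r\rangle|\le\tfrac23\|\Phi_S^{\mathrm T}r\|_\infty,$$
so every selection is correct. This is the criterion of [Tro04].

(c) A union bound in (3.1) gives $\|G_{JJ}-\mathrm I\|<\sqrt2-1$ for all $|J|=2m$, with the stated probability. Under this condition BP recovers all $m$-sparse signals [Can08]. □

Now return to the signal of Section 2. Let $\alpha_q$ be the maximum of $\|G_{JJ}-\mathrm I\|$ over subsets $J\subset S$ with $|J|\le q$.

**Corollary 7.** *Suppose that $\Phi$ is as in Lemma 6 and $N\ge\mathrm Km\ln m$. With probability $1-\mathrm O(1/m)$, the following hold.*

- (R1) *$\alpha_q\le\alpha\,(q/n)^{1/4}$ for $1\le q\le4n$, where $\alpha=\mathrm C\sqrt{n\ln(\mathrm em/n)/N}$.*
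- (R2) *$|(G-\mathrm I)_{jl}|\le\mathrm C\sqrt{(\ln m)/N}\le m^{-1/2}$ for $j,l\le m+1$.*
- (R3) *The numbers $\gamma_j-s_j$ for $j\le m+1$, the numbers $\sigma X_j$ for $j\in F$, and $\sum_{j\in F}z_j$ all have magnitude at most $1/4$.*

*Proof.* For (R1), use (3.1) with $t=4q\ln(\mathrm em/q)$. Sum over the at most $(\mathrm em/q)^q$ sets of size $q$, and then over $q$. The stated form follows from $q\ln(\mathrm em/q)\le2\sqrt{qn}\ln(\mathrm em/n)$. For (R2) and (R3), take $t=4\ln m$ in (3.1) and (3.2). □

**3.2. A Mixture of Two Gaussians.** Let $g$ be a standard Gaussian vector in $\mathbb R^d$, let $\beta$ be an independent uniform sign, and put $y=p^{-1/2}\sum_{i\in T}g_i$. Define
$$x_j=\sqrt{1+\eta\beta}\;g_j\quad(j\in F),\qquad x_{m+1}=\eta\beta y+\sqrt{1-\eta^2}\,g_{m+1},$$
and set $x_j=g_j$ for all other $j$. The *mixture ensemble* has independent rows distributed as $x/\sqrt N$.

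Given $\beta$, the vector $x$ is centered Gaussian with covariance $\mathrm I+\eta\beta W$. Here $W$ acts as the identity on $\mathbb R^F$, exchanges $p^{-1/2}\mathbf 1_T$ with the $(m+1)$st coordinate vector, and vanishes on the orthogonal complement of these directions. Since $\|W\|=1$ and $\mathbb E\beta=0$, the ensemble has subgaussian rows.

**Proposition 8.** *Fix $\eta\in(0,1]$ and $u\in(0,1)$. For the mixture ensemble, with probability tending to one as $n,N\to\infty$ and $\sigma\to0$,*
$$\sum_{j\in F}h(X_j)z_j\ge\frac{\eta^2n}{3\sqrt N},\qquad\sum_{j\in F}z_j^2\le\frac{2n}N,\qquad\#\{j\in F:|X_j|\le u\}\le un.$$

*Proof.* Condition on the signs of all rows and on the columns outside $F$. The pairs $(X_j,\sqrt Nz_j)$ are then independent and centered Gaussian. Their common covariance is an average of $N$ independent copies of
$$(1+\eta\beta)\begin{pmatrix}y^2&yx_{m+1}\\yx_{m+1}&x_{m+1}^2\end{pmatrix},\qquad\text{whose mean is}\qquad\begin{pmatrix}1&\eta^2\\\eta^2&1\end{pmatrix}.$$
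The covariance converges in probability to this mean.

Now apply Chebyshev's inequality conditionally. The averages over $F$ of $\sqrt Nz_j\mathbf 1\{X_j>0\}$ and of $Nz_j^2$ converge to $\eta^2/\sqrt{2\pi}$ and $1$. The fraction of indices with $|X_j|\le u$ converges to a number below $0.8u$. Finally, the average of $\sigma\sqrt N|X_jz_j|$ converges to zero. □

**3.3. A Riesz Product.** The dependence in the second ensemble must be invisible from most of the columns. We place it in a rapid oscillation of $X_j$, which disappears when a small fraction of the columns in $T$ are averaged out.

Assume (1.1), and choose
$$\omega=\sqrt{\frac{80k\ln m}\varepsilon},\qquad u=\frac1{\omega\ln m},\qquad n=\Big\lceil\frac{\sqrt N}u\Big\rceil.$$
The upper bound in (1.1) reads $N\le80^4u^8m^2/\ln^3m$. For large $m$, it follows that
$$u\ge m^{-1/8},\qquad\sqrt m\le n\le\frac{\mathrm Cu^3m}{\ln^{3/2}m},\qquad n\le\frac{\varepsilon m}2,\qquad\omega n\le m,\qquad k\le m^{1/4}.\tag{3.3}$$

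Draw the columns outside $T$ from the standard law. Let $\mathcal G$ be the event that $\|G_{FF}-\mathrm I\|\le1/2$ and every entry of $G_{FF}-\mathrm I$ has magnitude at most $m^{-1/2}$. If $\mathcal G$ fails, draw $\Phi_T$ from the standard law too.

For the rest of Section 3, fix columns outside $T$ that satisfy $\mathcal G$. For $A\subset T$, let $\mathbb E_A$ denote integration of the columns in $T\setminus A$ against the standard law. Put $b_j=\operatorname{sgn}z_j$ and define
$$L=\prod_{j\in F}\big(1+b_j\sin\omega X_j\big)=\sum_{\nu\in\{-1,0,1\}^F}a_\nu\,\mathrm e^{\mathrm i\omega\langle\nu,X\rangle}.$$
Then $L\ge0$, $a_0=1$, and $|a_\nu|\le2^{-|\nu|}$, where $|\nu|$ counts the nonzero entries of $\nu$.

Under the standard law, $X$ is a sum of $p$ independent, identically distributed vectors, one for each column in $T$. Let $\chi$ be the characteristic function of one summand.

**Lemma 9.** *If $\theta\in\mathbb R^F$ and $\|\theta\|_1\le3m$, then $0\le\chi(\theta)\le\exp(-\|\theta\|_2^2/4p)$. If $\theta$ also has at most two nonzero entries, then*
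$$\big|\chi(\theta)^p-\exp(-\|\theta\|_2^2/2)\big|\le\mathrm Cm^{-1/2}.$$

*Proof.* Put $V=\|\Phi_F\theta\|_2^2$, so that $V\ge\|\theta\|_2^2/2$. In the Gaussian case, $\chi(\theta)=\mathrm e^{-V/2p}$. In the Bernoulli case,
$$\chi(\theta)=\prod_{i=1}^N\cos\big((\Phi_F\theta)_i/\sqrt p\big),$$
and each argument has magnitude at most $3m/\sqrt{Np}\le1$. For $|x|\le1$ we have $\mathrm e^{-x^2/2-x^4}\le\cos x\le\mathrm e^{-x^2/2}$. This proves the first claim, and it also gives
$$|\chi(\theta)^p-\mathrm e^{-V/2}|\le\mathrm e^{-V/2}\,V^2/p\le\mathrm C/m.$$
When $\theta$ has at most two nonzero entries, $|V-\|\theta\|_2^2|\le2m^{-1/2}\|\theta\|_2^2$. The second claim follows. □

Suppose that $A\subset T$ and $|A|\le(1-\varepsilon)m$. Then $|T\setminus A|\ge\varepsilon m-n\ge\varepsilon p/2$. Integrating these columns multiplies the term indexed by $\nu$ by $\chi(\omega\nu)^{|T\setminus A|}$, which is at most $\exp(-\varepsilon\omega^2|\nu|/8)=m^{-10k|\nu|}$. Therefore, pointwise,
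$$|\mathbb E_AL-1|\le(1+m^{-10k})^n-1\le m^{-9k}.\tag{3.4}$$

A small correction makes the low-order marginals exact. Consider the Hoeffding components
$$U_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\,\mathbb E_B(L-1),\qquad\text{and set}\qquad R=\sum_{A\subset T,\ |A|\le k}U_A.$$
By (3.4), $|R|\le(1+2m)^km^{-9k}\le\zeta$, where $\zeta=m^{-7k}$. Inclusion–exclusion shows that $\mathbb E_AU_B$ equals $U_B$ if $B\subset A$ and vanishes otherwise. It also gives $\sum_{B\subset A}U_B=\mathbb E_A(L-1)$. Hence $\mathbb E_AR=\mathbb E_A(L-1)$ whenever $|A|\le k$. The function
$$D=\frac{L-R+\zeta}{1+\zeta}$$
is nonnegative and satisfies $\mathbb E_AD=1$ for $|A|\le k$. In particular, it is a probability density. The *Riesz ensemble* is obtained by drawing $\Phi_T$ with density $D$ relative to the standard law.

**Proposition 10.** *The Riesz ensemble has properties (a) and (b) of Theorem 3.*

*Proof.* The density of the columns in a set $J$ is an average of values of $\mathbb E_{J\cap T}D$, where we put $D=1$ off $\mathcal G$. These values equal $1$ if $|J|\le k$. If $|J|\le(1-\varepsilon)m$, they differ from $1$ by at most $m^{-9k}+\zeta\le m^{-k}$, by (3.4). □

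**3.4. The Bias of the Riesz Product.** Next we show that the $X_j$ behave, in pairs, like independent Gaussians reweighted by $1+b_j\sin\omega x$. Call a real function $f$ *band-limited* if $f(x)=\int\mathrm e^{\mathrm itx}\,\mathrm d\mu(t)$ for a complex measure $\mu$ on $[-m,m]$ with total variation $\mathrm O(\ln m)$. Let $Z$ be a standard normal variable, and put
$$\mu_j(f)=\mathbb E\big[f(Z)(1+b_j\sin\omega Z)\big].$$

**Lemma 11.** *Let $f$ be band-limited, and let $w_j\in[-1,1]$ depend only on the columns outside $T$. Given these columns, with probability $1-\mathrm O(m^{-1/4}\ln^2m)$,*
$$\Big|\sum_{j\in F}w_j\big(f(X_j)-\mu_j(f)\big)\Big|\le un.$$

*Proof.* Fix distinct $j,l\in F$ and a vector $\theta$ supported on $\{j,l\}$ with $\|\theta\|_\infty\le m$. Since $\mathbb E_\emptyset|D-L|\le4\zeta$,
$$\mathbb E_\emptyset\big[D\,\mathrm e^{\mathrm i\langle\theta,X\rangle}\big]=\sum_\nu a_\nu\,\chi(\theta+\omega\nu)^p+\mathrm O(\zeta).$$
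Lemma 9 applies to every term because $\omega n\le m$. The terms in which $\nu$ has a nonzero entry outside $\{j,l\}$ contribute at most
$$4\big[(1+\mathrm e^{-\omega^2/4})^n-1\big]\le4m^{-9}.$$
In the nine remaining terms, replace $\chi^p$ by the standard Gaussian characteristic function. We obtain
$$\mathbb E_\emptyset\big[D\,\mathrm e^{\mathrm i\langle\theta,X\rangle}\big]=\mu_j(\mathrm e^{\mathrm i\theta_jx})\,\mu_l(\mathrm e^{\mathrm i\theta_lx})+\mathrm O(m^{-1/2}).$$

Integrate this identity against the measures that represent $f-\mu_j(f)$ and $f-\mu_l(f)$. The main term vanishes because $\mu_j(1)=1$. Thus each mixed moment of the summands in the lemma is $\mathrm O(m^{-1/2}\ln^2m)$, and their sum has second moment $\mathrm O((n+n^2m^{-1/2})\ln^2m)$. Apply Chebyshev's inequality, using $n\ge\sqrt m$ and $u\ge m^{-1/8}$. □

## 4. FAILURE OF ORTHOGONAL MATCHING PURSUIT

Both lower bounds follow from one deterministic statement.

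**Theorem 12** (A Necessary Condition for Recovery). *Let $m$ be sufficiently large and $u\in(0,1)$. Assume (R1)–(R3), together with*
$$\alpha\le\min\{\sigma u^{3/2},\,1/\ln m\}\qquad\text{and}\qquad\#\{j\in F:|X_j|\le u\}\le4un.\tag{4.1}$$
*If OMP recovers the signal of Section 2, then*
$$\Big|\sum_{j\in F}h(X_j)z_j\Big|\le2+\mathrm C\alpha n\sqrt{\frac{\ln m}N}+2\max_{B\subset F,\ |B|\le\mathrm Cun}\ \sum_{j\in B}|z_j|.\tag{4.2}$$

**4.1. Comparison with Prior Work.** Fletcher and Rangan [FR12] sharpened Theorem 1 for Gaussian matrices to the asymptotic rate $2m\ln(d-m)$. Joseph [Jos13] treated independent subgaussian entries, as well as Gaussian rows under conditions on their covariance. Theorem 2 shows that such guarantees do not extend to general subgaussian rows, even when the covariance is the identity.

Earlier negative results are of a different kind. Rauhut [Rau08] chooses the signal after seeing the matrix. Mo and Shen [MS12] construct a deterministic matrix with restricted isometry constant $1/\sqrt m$ on which OMP can fail at the first step. Kelner et al. [KLLST22] let an adversary alter part of the matrix so that an incorrect column matches the data. In our examples the signal is fixed, and the initial correlations are accurate. Indeed, when $N\ge\mathrm Km\ln d$, inequality (3.2) shows that the $m$ largest initial correlations identify the support with high probability. The error arises from the order in which OMP makes its correct selections.

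Several tools are borrowed. Hiding structure in a rapid modulation of a Gaussian is familiar from [DKS17, BRST21], and the effect of limited independence on threshold functions is studied in [BGP12]. The passage from $L$ to $D$ adapts an idea of Alon, Goldreich, and Mansour [AGM03]. The dyadic argument below is the Rademacher–Menshov method; a related estimate for Cholesky factors appears in [EM95].

**4.2. Proof of Theorem 12.** Suppose that OMP succeeds, so that it selects each element of $S$ once. Put $M_t=\max_{j\in S}|\langle\varphi_j,r_t\rangle|$. Let $\tau$ be the first $t<2n$ with $M_t<1$, and set $\tau=2n$ if there is none. Write $\Lambda=\Lambda_\tau$. Since $\alpha_{4n}\le\sqrt2\,\alpha\le1/2$ and $|\gamma_j|\le5/4$ on $S$,
$$\|r_0-r_\tau\|_2^2=\gamma_\Lambda^{\mathrm T}G_{\Lambda\Lambda}^{-1}\gamma_\Lambda\le7n.\tag{4.3}$$

We first measure how far each correlation moves before its index is selected or time $\tau$ is reached. Define a vector $e$ on $\Lambda\cup F$ by
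$$e_j=\begin{cases}\langle\varphi_j,r_0-r_t\rangle,&j=\lambda_{t+1},\ t<\tau,\\ \langle\varphi_j,r_0-r_\tau\rangle,&j\in F\setminus\Lambda.\end{cases}$$
We claim that
$$\|e\|_2\le\mathrm C\alpha\sqrt n.\tag{4.4}$$

Take $0\le a<b\le\tau$, and put $A=\Lambda_a$ and $B=\Lambda_b\setminus A$. Then $r_a-r_b=(\mathrm I-P_A)\Phi_B\xi$ for some $\xi$. This vector is a combination of the columns in $\Lambda_b$ whose coefficients on $B$ are $\xi$, so $\|\xi\|_2\le\sqrt2\|r_a-r_b\|_2$. If $J\subset S\setminus\Lambda_b$ and $|J|\le2n$, then
$$\begin{aligned}\|\Phi_J^{\mathrm T}(r_a-r_b)\|_2&=\|(G_{JB}-G_{JA}G_{AA}^{-1}G_{AB})\xi\|_2\\&\le\sqrt2\,\big(\alpha_{|J|+|B|}+4\alpha^2\big)\|r_a-r_b\|_2.\end{aligned}\tag{4.5}$$
The choice $a=0$, $b=\tau$, $J=F\setminus\Lambda$ controls the entries of $e$ outside $\Lambda$.

For the entries in $\Lambda$, use the binary expansion of $t$. It writes $r_0-r_t$ as a sum with at most one term $r_a-r_b$ at each level $\ell\ge0$, where
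$$a=2i\cdot2^\ell,\qquad b=(2i+1)2^\ell,\qquad b\le t<b+2^\ell$$
for some integer $i\ge0$. A given term is used by at most $2^\ell$ indices $\lambda_{t+1}$, and none of them lies in $\Lambda_b$.

Successive increments of the residual are mutually orthogonal. By (4.3), the squared norms of the terms at one level therefore sum to at most $7n$. Inequality (4.5) now shows that level $\ell$ contributes to $e$ a vector of norm at most $\mathrm C(\alpha_{2^{\ell+1}}+\alpha^2)\sqrt n$. Sum over the levels with $2^\ell<2n$. By (R1), the first terms are bounded by a geometric series, and the total is at most $\mathrm C(\alpha+\alpha^2\ln m)\sqrt n$. This proves (4.4).

Next we locate $\Lambda$. Every $j\in\Lambda$ satisfies $|\gamma_j-e_j|\ge1$. On $T$ we have $|\gamma_j|\le3/4$, so (4.4) implies
$$|\Lambda\cap T|\le\mathrm C\alpha^2n<n.\tag{4.6}$$
Consequently $\tau<2n$, and therefore $M_\tau<1$. In particular, $|\gamma_j-e_j|<1$ for $j\in F\setminus\Lambda$.

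By (2.1), $\gamma_j=1+\sigma X_j+e_j'$ on $F$, where $\|e'\|_2\le\alpha\sqrt n$. Let $B_*$ be the symmetric difference of $\Lambda\cap F$ and $\{j\in F:X_j>0\}$. If $j\in B_*$ and $|X_j|>u$, the preceding inequalities and $|\sigma X_j|\le1/4$ force $|e_j|+|e_j'|\ge\sigma u$. Hence (4.1) gives
$$|B_*|\le4un+\frac{\mathrm C\alpha^2n}{\sigma^2u^2}\le\mathrm Cun.\tag{4.7}$$

Finally, consider step $\tau+1\le m$. Its selection lies in $S$, so $|\langle\psi,r_\tau\rangle|\le M_\tau<1$. Together with (R3), this yields
$$|z_\Lambda^{\mathrm T}G_{\Lambda\Lambda}^{-1}\gamma_\Lambda|=|\langle\psi,r_0-r_\tau\rangle|\le5/4.$$
We alter the coefficient vector $G_{\Lambda\Lambda}^{-1}\gamma_\Lambda$ in three steps: replace it by $\gamma_\Lambda$, delete the entries in $T$, and remove $e'$. By (R1), (4.6), and Cauchy–Schwarz, each change has $\ell_1$ norm at most $\mathrm C\alpha n$. Property (R2) bounds each $|z_j|$, so
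$$\Big|\sum_{j\in\Lambda\cap F}(1+\sigma X_j)z_j\Big|\le\frac54+\mathrm C\alpha n\sqrt{\frac{\ln m}N}.$$
This sum differs from the one in (4.2) by at most $2\sum_{j\in B_*}|z_j|$. An appeal to (4.7) completes the proof. □

**4.3. Proof of Theorem 2.** Use the mixture ensemble with $n=\lceil20\sqrt N/\eta^2\rceil$. Fix a small number $u>0$ depending only on $\eta$, to be specified below. We have
$$\frac nm\le\frac{21\sqrt{\mathrm c_\eta}}{\eta^2},\qquad\frac{\alpha^2}{\sigma^2}\le\mathrm C\,\frac nm\ln\frac{\mathrm em}n.$$
A sufficiently small $\mathrm c_\eta$ therefore ensures that $n\le m/4$ and $\alpha\le\sigma u^{3/2}$. Moreover, $\alpha\le\mathrm C\eta^{-1}N^{-1/4}\sqrt{\ln m}$, which is below $1/\ln m$ for large $m$. Since $\sigma\to0$ and $n\to\infty$, the conclusions of Corollary 7 and Proposition 8 hold with probability $1-\mathrm o(1)$.

Suppose that they hold and that OMP succeeds. Apply Theorem 12, bounding its last term by Cauchy–Schwarz. We obtain
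$$\frac{\eta^2n}{3\sqrt N}\le2+\Big(\frac{\mathrm C}{\sqrt{\ln m}}+\mathrm C\sqrt u\Big)\frac n{\sqrt N}.$$
Choose $u$ so that $\mathrm C\sqrt u\le\eta^2/10$. For large $m$, the inequality forces $\eta^2n/\sqrt N\le10$, which contradicts the choice of $n$. □

**4.4. Proof of Theorem 3.** Use the Riesz ensemble. Proposition 10 gives (a) and (b). It also shows that the ensemble is $(3m/4)$-wise dominated, so Corollary 7 applies. By (3.3),
$$\alpha^2\le\frac{\mathrm Cu^3m}{N\sqrt{\ln m}}\le\sigma^2u^3,\qquad\text{and hence}\qquad\alpha\le u\le\frac1{\ln m}.$$
Thus (R1) and (R2) imply $\mathcal G$. We assume (R1)–(R3) and discard three further events, each of probability $\mathrm O(m^{-1/4}\ln^2m)$.

First, the columns outside $T$ are independent. Given $\psi$, the variables $z_j$ for $j\in F$ are independent with second moment $\|\psi\|_2^2/N$. Their first absolute moment is at least $\|\psi\|_2/\sqrt{2N}$, by Khintchine's inequality in the Bernoulli case. Since $\|\psi\|_2\ge1/2$ by (R2), Chebyshev's inequality allows us to assume that
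$$\sum_{j\in F}|z_j|\ge\frac{\mathrm cn}{\sqrt N}.\tag{4.8}$$

Second, consider $g(x)=2\sin^2(x/u)/(x/u)^2$. It is the Fourier transform of a positive measure of mass $2$ on $[-2/u,2/u]$, and it is at least $1$ on $[-u,u]$. Because $g$ is even, $\mu_j(g)=\mathbb Eg(Z)\le\sqrt{2\pi}\,u$. Lemma 11 allows us to assume that at most $4un$ indices have $|X_j|\le u$. All hypotheses of Theorem 12 are now in place.

Third, we approximate $h$ by a band-limited function. Let $H$ have period $2$, vanish on $(-1,0]$, and equal $1+x$ on $(0,1]$. Let $H_m$ be its Fejér mean of degree $m$, and put $f(x)=H_m(\sigma x)$. Then $0\le f\le2$. The frequencies of $f$ have magnitude at most $\pi\sigma m\le m$, and the $i$th Fourier coefficient of $H$ is $\mathrm O(1/(1+|i|))$. So $f$ is band-limited.

The Fejér kernel has mass at most $\mathrm C/(m\sigma u)$ outside $[-\sigma u,\sigma u]$. If $u<|x|\le1/(4\sigma)$, then $H$ is $1$-Lipschitz within distance $\sigma u$ of $\sigma x$. Therefore
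$$|f(x)-h(x)|\le\sigma u+\frac{\mathrm C}{m\sigma u}\le\mathrm Cu\qquad\text{for }u<|x|\le\frac1{4\sigma},\tag{4.9}$$
where we used $\sigma\ge\mathrm cm^{-1/2}$ and $u\ge m^{-1/8}$. Since $\sigma^{-2}\ge\mathrm K\ln m$, the Gaussian tail beyond $1/(4\sigma)$ contributes $\mathrm O(1/m)$ to $\mathbb E|f(Z)-h(Z)|$. Thus this expectation is at most $\mathrm Cu$.

Put $\rho(x)=(1+\sigma x)\mathrm e^{-x^2/2}/\sqrt{2\pi}$. Two integrations by parts give
$$\mathbb E[h(Z)\sin\omega Z]=\frac{\rho(0)}\omega-\frac1{\omega^2}\int_0^\infty\rho''(x)\sin\omega x\,\mathrm dx=\frac1{\omega\sqrt{2\pi}}+\mathrm O(\omega^{-2}).$$
Recall that $u=1/(\omega\ln m)$. It follows that $\mu_j(f)=\kappa_0+\kappa_1b_j$, where $0\le\kappa_0\le2$ and $\kappa_1\ge1/(3\omega)$.

Apply Lemma 11 to $f$ with weights proportional to $z_j$, using (R2) to normalize them. Then replace $f$ by $h$. By (4.9), (R3), and the count of small $|X_j|$, we have $\sum_{j\in F}|f(X_j)-h(X_j)|\le\mathrm Cun$. Consequently,
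$$\sum_{j\in F}h(X_j)z_j\ge\kappa_0\sum_{j\in F}z_j+\kappa_1\sum_{j\in F}|z_j|-\mathrm Cun\sqrt{\frac{\ln m}N}.$$
Our choice of $n$ gives $1\le un/\sqrt N\le2$. By (R3) and (4.8), the right side is at least
$$\mathrm c\ln m-\mathrm C\sqrt{\ln m}.$$
On the other hand, $\alpha\le u$ and (R2) show that the right side of (4.2) is at most $\mathrm C\sqrt{\ln m}$. For large $m$, the necessary condition is violated and OMP fails. The discarded events have total probability at most $m^{-1/5}$. □

## 5. DISCUSSION

**5.1. Admissibility.** Both ensembles satisfy conditions (M1)–(M3) of [TG07]. Each column has independent subgaussian entries with variance $1/N$, which gives (M1) and (M2). Condition (M3) follows from (3.1) with $t=\mathrm cN$. The failure is therefore due to the loss of (M0) alone.

**5.2. Randomness.** Tropp and Gilbert point out that their ensembles consume many random bits. The customary remedy is limited independence. Theorem 3 shows that, when $k$ is polylogarithmic in $m$, no guarantee based only on $k$-wise independence of standard columns can improve on $m^2$ by more than logarithmic factors. It does not exclude guarantees for particular generators with additional structure.

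**5.3. The Location of the Transition.** Take $k=1$. The choice $\varepsilon=1/\ln m$ shows that near independence of $(1-\mathrm o(1))m$ columns still permits failure with $m^{2-\mathrm o(1)}$ measurements. The choice $\varepsilon=m^{-1/5}$ shows that near independence of $m-m^{4/5}$ columns permits failure with $m^{6/5-\mathrm o(1)}$ measurements. So, for $d$ polynomial in $m$, the order of domination needed for Theorem 1 is $(1+\mathrm o(1))m$.

We do not determine what happens at order exactly $m$. For *exact* independence, the construction reaches only order $m^{1/4-\mathrm o(1)}$. The exponents in (1.1) have not been optimized.

**5.4. Basis Pursuit and Additional Iterations.** By Proposition 4(c), our matrices have the restricted isometry property at the usual measurement rate, and BP recovers every sparse signal from them. The same proof controls the isometry constant of order $31m$. When that constant is below $1/3$, Zhang [Zha11] shows that $30m$ iterations of OMP suffice. Our lower bounds concern the $m$-iteration algorithm of [TG07], which has no room for an incorrect selection.

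**5.5. Conclusions.** The proof of Theorem 1 needs each incorrect column to be nearly independent of all $m$ correct columns jointly. Neither independent subgaussian rows nor near independence among any fixed fraction of that many columns can replace this requirement.
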